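# Sharing curvature across contexts: minimax optimality in the action dimension for continuum contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noisy contextual bandits with actions in the unit ball of $\mathbb R^d$ and adversarial contexts in $[0,1]^p$. The loss is convex in the action and $\gamma$-Hölder in the context, $0<\gamma\le1$. Running an independent static algorithm in each cell of a partition is known to be optimal in the horizon $T$. We show that it is not optimal jointly in $T$ and $d$.

Let $\kappa=p/\gamma$. For convex losses that are analytic in the action, with no lower bound on curvature, we determine the minimax contextual regret for all $d$ and $T$ up to logarithmic factors. For long horizons it is
$$d^{\frac{2\kappa+5}{(\kappa+2)^2}}\;T^{\frac{\kappa+1}{\kappa+2}}.$$
It is attained by an algorithm that learns curvature on a coarse partition and minimizers on a fine one. Every cell-by-cell conversion loses a power of $d$. For general convex losses we prove a strictly larger lower bound, which is tight when $T\le d^{3+1/(\kappa+3)}$. Hence well-conditioned, analytic and general convex losses share the same long-horizon rate in $T$ but have three different rates in $d$.

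## 1. Introduction

In a continuum bandit problem the learner picks points of a convex set and observes noisy values of a loss at these points. In the contextual version the loss also depends on side information, and the learner competes with the best action for each context.

**Contextual continuum bandits.** Let $\Theta$ be the closed unit Euclidean ball of $\mathbb R^d$, and let $f:\Theta\times[0,1]^p\to[0,1]$ be unknown. In round $t=1,\dots,T$:

- an adversary who sees the past reveals $c_t\in[0,1]^p$;
- the learner chooses $z_t\in\Theta$ and observes $y_t=f(z_t,c_t)+\xi_t$.

With $\Delta(x,c)=f(x,c)-\min_{z\in\Theta}f(z,c)$, the contextual regret is
$$R_T=\mathbf E\sum_{t=1}^T\Delta(z_t,c_t).$$
We allow $p=0$, which is the static problem with a single loss.

**Assumption 1.** Each $f(\cdot,c)$ is continuous and convex. For some $L>0$ and $\gamma\in(0,1]$, we have $|f(x,c)-f(x,c')|\le L\|c-c'\|^\gamma$ for all $x,c,c'$.

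**Assumption 2.** Conditionally on the past, on $c_t$ and on the learner's random draws in round $t$, the noise has mean zero and $\mathbf E\exp(\xi_t^2/4)\le2$.

Akhavan, Lounici, Pontil and Tsybakov (2024) proved a conversion theorem for this problem: partition the contexts into cubes and run a copy of a static algorithm in each cube. They deduced that the minimax rate in $T$ is $T^{(\kappa+1)/(\kappa+2)}$, where $\kappa=p/\gamma$, both for convex losses and for strongly convex and smooth ones. The dependence on $d$ remained open.

Say that a bound has *dimension exponent* $\nu$ if, for long horizons and up to logarithms, it equals $d^{\nu/(\kappa+2)}T^{(\kappa+1)/(\kappa+2)}$. Equivalently, average regret $\varepsilon$ takes $d^{\nu}\varepsilon^{-\kappa-2}$ rounds. The upper bound of Akhavan et al. for convex losses has $\nu=7$, and the leading term of their lower bound has $\nu=0$.

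One might expect to close this gap by converting an optimal static algorithm, in which case $\nu$ would not depend on $\kappa$. We show that this fails. For $j\in\{1,2\}$, set
$$\nu_j=2+\frac{j}{\kappa+j+1},\qquad
\rho_j(d,T)=\min\Big\{T,\ \ d^{\frac{2}{\kappa+j+2}}\,T^{\frac{\kappa+j+1}{\kappa+j+2}},\ \ d^{\frac{\nu_j}{\kappa+2}}\,T^{\frac{\kappa+1}{\kappa+2}}\Big\}.$$
The minimum moves to the second term at $T=d^2$, and to the third at $T=d^{3+1/(\kappa+j+1)}$. Our contributions are as follows.

(i) In Section 3 we give a two-scale algorithm with regret $\rho_1(d,T)$, up to logarithms, for losses with *regular curvature*. Minimizers may lie on the boundary of $\Theta$.

(ii) In Section 4 we show that this covers convex polynomials of bounded degree and analytic convex losses.

(iii) In Section 5 we prove a matching lower bound, valid already for quadratic losses. We also show that no conversion of a static algorithm attains it.

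(iv) For general convex losses we prove the lower bound $\rho_2(d,T)$ and show that its first two regimes are tight.

| Losses | Lower bound on $\nu$ | Upper bound on $\nu$ |
|---|---|---|
| Bounded condition number | | $2$ (Akhavan et al.) |
| Quadratic, polynomial or analytic | $2+\frac1{\kappa+2}$ | $2+\frac1{\kappa+2}$ |
| The same, by conversion only | $\frac52$ | |
| All convex | $2+\frac2{\kappa+3}$ | $3$ (conversion of known results) |

We do not close the gap in the last row.

The exponent $\nu_1$ comes from a trade-off. Curvature has about $d^2$ parameters, and learning it at loss level $a$ costs regret $d^3/a$. This knowledge is valid on a whole cell of diameter $a^{1/\gamma}$. Given it, locating a minimizer to accuracy $\varepsilon=a/A$ costs $Ad^2/\varepsilon$, and this must be repeated in every cell of diameter $\varepsilon^{1/\gamma}$. The total is
$$d^3a^{-\kappa-1}+Ad^2\varepsilon^{-\kappa-1}+T\varepsilon,$$
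and the best ratio is $A=d^{1/(\kappa+2)}$. A conversion pays for curvature again in every small cell.

**Notation.** We write $\ell=\log(eT)$ and $\|h\|_M^2=h^\top Mh$. Vectors $\zeta,\zeta'$ are independent and uniform on the unit sphere, and $U,U'$ are independent and uniform on the unit ball. Constants $c,C>0$ depend at most on $p,\gamma,L$ and may change between occurrences.

## 2. Related work

Partitioning the context space goes back to Hazan and Megiddo (2007). It was developed by Rigollet and Zeevi (2010) for finitely many arms, by Slivkins (2014) for Lipschitz losses, and by Li, Chen and Hong (2019) for strongly convex ones. Akhavan et al. (2024) turned it into a general reduction.

For static convex bandits, regret $d^{3/2}\sqrt T$ up to logarithms is attainable against adaptive adversaries (Bakhtiari et al., 2026; He and Zhang, 2026). Converting these algorithms gives $\nu=3$, the best earlier bound we know of for our classes. Rajaraman and Han (2026) proved the static lower bound $d^{4/3}\sqrt T$; see also arXiv:2612.50388.

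Our hard instances use the idea of Rajaraman and Han that a hidden linear map can confine useful queries to a thin tube. Like them, we control adaptive queries through Fisher information. For $p=0$, our bound $\rho_2$ is theirs. The new point is that many contexts share one tube, so the proof must limit what all of them reveal together.

Our algorithm uses three known tools:

- the one-point gradient estimator (Flaxman et al., 2005) with ellipsoidal sampling (Abernethy et al., 2008; Saha and Tewari, 2011; Hazan and Levy, 2014);
- the two-sphere Hessian estimator of Suggala et al. (2021);
- the accumulation of Hessian estimates in a sampling matrix, as in Lattimore and György (2023) and Fokkema et al. (2024).

Suggala et al. (2024) study losses whose Hessians at different points are comparable. Our condition is weaker and allows the Hessian to vanish at some points.

## 3. A two-scale algorithm

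**Definition 1.** Let $Q\ge1$. A convex function $g$, twice continuously differentiable on $\operatorname{int}\Theta$, has *$Q$-regular curvature* if
$$\nabla^2g(x)\preceq Q\int_0^1\nabla^2g\big(x+s(y-x)\big)\,ds\qquad\text{for all }x,y\in\operatorname{int}\Theta .$$

Every convex quadratic has $Q=1$, however ill-conditioned. A twice continuously differentiable, $\alpha$-strongly convex and $\beta$-smooth function has $Q=\beta/\alpha$. The property is preserved under sums.

We use one external algorithmic result.

**Fact 1** (He and Zhang, 2026, Theorems 1 and 6, for a Euclidean ball). Consider $n$ rounds of adaptively chosen convex losses with values in $[0,1]$, and conditionally centered noise with $\mathbf E e^{\xi^2}\le2$. Let $k=d+\log(1/\delta)$. There are algorithms whose static regret is, with probability at least $1-\delta$, at most an absolute constant times

(a) $d\sqrt{kn}\,\log^{3/2}(e+n)$, or

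(b) $(dk)^{1/4}n^{3/4}$.

For $T\ge2$, put
$$\mathcal R(x)=-\log(1-\|x\|^2),\qquad \Theta'=(1-1/T)\Theta,\qquad \Lambda=C_0Q^2\log(eQdT),$$
where $C_0$ is a large absolute constant.

> **Algorithm 1.**
>
> **Input:** $1/T\le\varepsilon\le a\le1$. Set $A=a/\varepsilon$, $n=\lceil\Lambda^6d^3/a^2\rceil$ and $\eta=\varepsilon/(\Lambda d^2)$.
>
> Split $[0,1]^p$ into $\lceil\sqrt p\,(L/a)^{1/\gamma}\rceil^p$ equal *coarse* cubes. Split each into $\lceil A^{1/\gamma}\rceil^p$ equal *fine* cubes. Each coarse cell goes through the following phases on the rounds in which it is visited.
>
> **Phase 1 (center; $n$ visits).** Run algorithm (a) of Fact 1 on $\Theta'$, with $\delta=T^{-2}$ and feedback $(y_t+a\mathcal R(z_t))/(2\ell)$. Let $\bar x$ be the average of its queries.
>
> **Phase 2 (curvature; $n$ visits, numbered $t=1,\dots,n$).** Start from $M_1=64\nabla^2\mathcal R(\bar x)$. With $P_t=M_t^{-1/2}$, play $z_t=\bar x+P_t(\zeta_t+\zeta_t')$ and set
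> $$M_{t+1}=M_t+\frac{d^2y_t}{2na}\,P_t^{-1}\big(\zeta_t\zeta_t'^\top+\zeta_t'\zeta_t^\top\big)P_t^{-1}.$$
> If $M_{t+1}\succeq M_1/2$ fails, play $0$ in this cell from then on. Otherwise finish with $M=M_{n+1}$.
>
> **Phase 3 (minimizers; all later visits).** Let $\Psi(x)=\mathcal R(x)+\frac{\Lambda A}2\|x-\bar x\|_M^2$. Each fine cell keeps a vector $G$, initially zero. When that cell is visited, compute
> $$x_t=\arg\min_{x\in\Theta'}\{\eta\langle G,x\rangle+\Psi(x)\},\qquad P_t=\tfrac12\nabla^2\Psi(x_t)^{-1/2}.$$
> Play $z_t=x_t+P_t\zeta_t$, and add $g_t=d\,y_tP_t^{-1}\zeta_t$ to $G$.
>
> If $a=1$, skip Phases 1 and 2 and take $\bar x=0$, $M=\mathbf I$.

The queries of Phases 2 and 3 lie in Dikin ellipsoids of $\mathcal R$, so they are feasible. A round of these phases needs one matrix square root and at most one convex minimization.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let every $f(\cdot,c)$ have $Q$-regular curvature. If $d\ge16Q$, Algorithm 1 satisfies*
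$$R_T\le C\Lambda^7\Big(d^3a^{-\kappa-1}\mathbf 1_{\{a<1\}}+Ad^2\varepsilon^{-\kappa-1}\Big)+CT\varepsilon.\tag{1}$$
*Consequently, for all $d,T\ge1$ there is a procedure with*
$$R_T\le CQ^{16}\log^7(eQdT)\,\rho_1(d,T).$$

The proof is in Appendix A. The tuning is $\varepsilon=\rho_1(d,T)/T$ and $a=\min(1,d^{1/(\kappa+2)}\varepsilon)$. We have not optimized the powers of $Q$ and of the logarithm.

## 4. Polynomial and analytic losses

Definition 1 only involves restrictions to segments, so it can be checked by one-dimensional approximation. Markov's inequality says that a polynomial $\pi$ of degree at most $q$ satisfies $\max|\pi'|\le(2q^2/s_0)\max|\pi|$ on $[0,s_0]$. Integrating near a maximum of $|\pi|$ gives
$$\max_{[0,s_0]}|\pi|\le\frac{4q^2}{s_0}\int_0^{s_0}|\pi|.\tag{2}$$
Hence convex polynomials of degree $q$ have $4q^2$-regular curvature. Theorem 1 applies to them with a factor polynomial in $q$, although they have $\binom{d+q}{q}$ coefficients.

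**Definition 2.** Let $S\ge3$. A function $g$ is *$S$-analytic* if $|\nabla^kg(x)[v_1,\dots,v_k]|\le S^kk!$ for all $k\ge1$, all $x\in\operatorname{int}\Theta$ and all unit vectors $v_i$.

Examples are quadratics with values in $[0,1]$ and, for a suitable $S$ independent of $d$, logistic and exponential risks with features of bounded norm.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let every $f(\cdot,c)$ be $S$-analytic. There is a procedure with*
$$R_T\le C\big(S\log(eSdT)\big)^{39}\rho_1(d,T).$$

*Proof.* Fix $c,x,y$ and a unit vector $w$, and let $\psi(s)=w^\top\nabla^2f(x+s(y-x),c)\,w\ge0$. Let $\pi$ be its Taylor polynomial of degree $q-1$ at $0$, and let $s_0=1/(4S)$. On $[0,s_0]$,
$$|\psi-\pi|\le\delta_q:=S^2(q+1)(q+2)2^{-q}.$$
By (2), $\psi(0)\le16Sq^2\int_0^1\psi+4q^2\delta_q$. The last term is at most $1/T$ for some $q\le C\log(eST)$.

It follows that $\tilde f=\frac12\big(f+\|x\|^2/(2T)\big)$ has $16Sq^2$-regular curvature and satisfies Assumption 1. The learner can simulate observations of $\tilde f$. The regret for $f$ is at most twice the regret for $\tilde f$, plus $1/2$. Apply Theorem 1. ∎

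## 5. Lower bounds

In this section the noise is i.i.d. standard Gaussian, which satisfies Assumption 2.

**Theorem 2.** *Let $d,T\ge1$ and $j\in\{1,2\}$. There is a fixed sequence of contexts such that every randomized procedure has*
$$R_T\ge c\,\rho_j(d,T)/\ell^{2}$$
*for some $f$ satisfying Assumption 1. For $j=1$, one can take every $f(\cdot,c)$ to be a polynomial of degree at most two.*

The proof is in Appendix B. Together with Theorem 1 and Corollary 1, it identifies $\rho_1(d,T)$ as the minimax regret, up to logarithms, for quadratic, bounded-degree polynomial and analytic convex losses. Since $\nu_2>\nu_1>2$, the three classes in the abstract are separated by powers of $d$.

By a *conversion* we mean a procedure that splits $[0,1]^p$ into $K^p$ equal cubes and runs in each an independent copy of an algorithm that does not see the contexts. Both $K$ and the algorithm may depend on $d$ and $T$.

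**Corollary 2.** *Let $p\ge1$ and $T\ge d^{(\kappa+7)/2}$. For every conversion there are contexts and a loss of degree at most two, satisfying Assumption 1, such that*
$$R_T\ge c\,\ell^{-2}\,d^{\frac{5}{2(\kappa+2)}}\,T^{\frac{\kappa+1}{\kappa+2}} .$$

*Proof.* Let $\varepsilon=(d^{5/2}/T)^{1/(\kappa+2)}$, so that $\varepsilon\le d^{-1/2}$.

Suppose $K^p\ge\varepsilon^{-\kappa}$. Visit $\lfloor\varepsilon^{-\kappa}\rfloor$ cells $n=\lfloor d^{5/2}/\varepsilon^2\rfloor$ times each. Theorem 2 with $p=0$ gives a context-free loss on which each of these copies has regret at least $cn\varepsilon/\ell^2$.

Suppose instead $K^p<\varepsilon^{-\kappa}$. Then one cell contains two contexts at distance $\varepsilon^{1/\gamma}/2$. Choose between them by fair coin flips, and give them the losses $\frac12\pm c\varepsilon x_1$. For small $c$ these extend to a linear loss satisfying Assumption 1. The action is independent of the current coin, so $R_T\ge cT\varepsilon$. ∎

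**Corollary 3.** *For $d^2\le T\le d^{3+1/(\kappa+3)}$, the minimax regret under Assumption 1 alone is $d^{2/(\kappa+4)}T^{(\kappa+3)/(\kappa+4)}$ up to logarithmic factors.*

*Proof.* The lower bound is Theorem 2. For the upper bound, let $\varepsilon=(d^2/T)^{1/(\kappa+4)}$, and use $C\varepsilon^{-\kappa}$ cells on which $f(x,\cdot)$ varies by at most $\varepsilon$. In each cell run algorithm (b) of Fact 1 with $\delta=1/(2T)$, restarting it every $n=\lceil d^2\ell/\varepsilon^4\rceil$ visits. Each run has expected contextual regret at most $Cn\varepsilon$. There are at most $T/n+C\varepsilon^{-\kappa}$ runs, so $R_T\le C\ell T\varepsilon$. ∎

## Appendix A. Proof of Theorem 1

We first record some spherical identities. Let $g$ be convex and $C^2$ near $x+P\Theta$, where $P\succ0$, and put $\omega(r)=\mathbf Eg(x+rP\zeta)$. The divergence theorem gives
$$\mathbf E\big[d\,g(x+P\zeta)P^{-1}\zeta\big]=\mathbf E\nabla g(x+PU),\qquad \omega'(r)=\frac rd\,\mathbf E\operatorname{tr}\big(P^2\nabla^2g(x+rPU)\big).\tag{3}$$
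The function $\omega$ is convex and nondecreasing. Conditioning on $\|U\|$ therefore yields
$$\mathbf E\langle\nabla g(x+PU),PU\rangle\le\omega'(1),\qquad 0\le\omega(1)-\mathbf Eg(x+PU)\le\omega'(1).\tag{4}$$

We also use two standard facts about a self-concordant function $\Psi$ on $\operatorname{int}\Theta$ (Nesterov, 2004, Section 4.1). Write $r=\|h\|_{\nabla^2\Psi(x)}$. First, $r<1$ implies $x+h\in\operatorname{int}\Theta$. Second,
$$\Psi(x+h)\ge\Psi(x)+\langle\nabla\Psi(x),h\rangle+r-\log(1+r).\tag{5}$$
Both apply to $\mathcal R$ and to $\mathcal R$ plus a convex quadratic.

**Lemma 1.** *Let $g\ge0$ have $Q$-regular curvature, let $\tau=1/(8Q)$, and let $x,y\in\operatorname{int}\Theta$.*

*(a) For every $z\in[x,y]$, $\ \nabla^2g(z)\preceq4Q\int_\tau^{1-\tau}\nabla^2g(x+s(y-x))\,ds$.*

*(b) $\|y-x\|^2_{\nabla^2g(x)}\le32Q^2\,(g(x)+g(y))$.*

*(c) If $\bar x+P\Theta\subset\operatorname{int}\Theta$ and $\mathbf Eg(\bar x+P\zeta)\le b$, then $\operatorname{tr}(P^2\nabla^2g(x))\le128Q^2d\,(b+g(x))$.*

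*Proof.* (a) Fix $w$ and let $\psi(s)=w^\top\nabla^2g(x+s(y-x))w$. Apply Definition 1 between a maximizer of $\psi$ and the farther endpoint. This gives
$$\max\psi\le2Q\int_0^1\psi\le2Q\int_\tau^{1-\tau}\psi+\tfrac12\max\psi.$$

(b) Let $\phi(s)=g(x+s(y-x))$. By (a),
$$\phi(0)+\phi(1)-2\phi(\tfrac12)=\int_0^1\min(s,1-s)\,\phi''(s)\,ds\ge\frac{\tau\,\phi''(0)}{4Q},$$
and $\phi(\frac12)\ge0$.

(c) Let $x_s=(1-s)x+s\bar x$ and $\omega_s(r)=\mathbf Eg(x_s+rP\zeta)$. Convexity gives $\omega_s(s)\le g(x)+b$. Since $\omega_s$ is convex and nonnegative, $\omega_s'(s/2)\le2(g(x)+b)/s$. By (3),
$$\mathbf E\operatorname{tr}\big(P^2\nabla^2g(x_s+sPU/2)\big)\le4d\,(g(x)+b)/s^2.$$
Apply (a) with $z=x$ and $y=\bar x+PU/2$, take expectations, and integrate over $s\ge\tau$. ∎

The next lemma shows that one pair $(\bar x,M)$ serves a whole coarse cell. If a phase is unfinished at time $T$, we complete it with fictitious visits. This can only increase the regret, since $\Delta\ge0$. We write $\Delta_t=\Delta(\cdot,c_t)$, and $\mathbf E_t$ for expectation given the past and $c_t$.

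**Lemma 2.** *Fix a coarse cell $B$. Its Phases 1 and 2 have expected regret at most $C\Lambda na$. With probability at least $1-2T^{-2}$, they end with a matrix $M$ such that $\|M\|\le CQ^2T^3$ and, for all $c\in B$,*
$$\|x-\bar x\|_M^2\le\Lambda\qquad\text{for all }x\in\Theta'\text{ with }\Delta(x,c)\le a,\tag{6}$$
$$\operatorname{tr}\big(M^{-1}\nabla^2f(x,c)\big)\le\Lambda d\,\big(a+\Delta(x,c)\big)\qquad\text{for all }x\in\operatorname{int}\Theta.\tag{7}$$
*If $a=1$, then (6) and (7) hold with $\bar x=0$ and $M=\mathbf I$.*

*Proof.* For $a=1$, (6) is trivial, and (7) is Lemma 1(c) with $P=\mathbf I/2$ and $b=1$. Now let $a<1$. Within $B$, $f(x,\cdot)$ varies by at most $a$, and $\Delta(x,\cdot)$ by at most $2a$. All constants in this proof are absolute and do not depend on $C_0$.

*Step 1: the center.* On $\Theta'$ we have $0\le\mathcal R\le\log T$, so Fact 1(a) applies in Phase 1. Given our choice of $n$, with probability at least $1-T^{-2}$ the average static regret for the losses $f(\cdot,c_t)+a\mathcal R$ is at most $a$. We work on this event.

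For any $c\in B$, set $F=f(\cdot,c)+a\mathcal R$. Then
$$F(\bar x)\le\frac1n\sum_tF(z_t)\le\min_{\Theta'}F+3a.$$
Multiplying a minimizer of $f(\cdot,c)$ by $1-1/T$ increases its loss by at most $1/T\le a$. Hence
$$\Delta(\bar x,c)\le\frac1n\sum_t\Delta(z_t,c)\le4a\ell.\tag{8}$$

Let $x\in\Theta'$ satisfy $\Delta(x,c)\le a$. Put $h=x-\bar x$, $w=\bar x+h/2$ and $\sigma=1-\|\bar x\|^2$. We have $f(w,c)\le f(\bar x,c)+a/2$ and $F(w)\ge F(\bar x)-3a$, so $\mathcal R(w)\ge\mathcal R(\bar x)-4$. This reads
$$\tfrac12\sigma+\tfrac12(1-\|x\|^2)+\tfrac14\|h\|^2=1-\|w\|^2\le e^4\sigma .$$
So $\|h\|^2$ and $1-\|x\|^2$ are at most $C\sigma$. The identity $2\langle\bar x,h\rangle=\sigma-(1-\|x\|^2)-\|h\|^2$ then gives $|\langle\bar x,h\rangle|\le C\sigma$. Therefore
$$\|h\|_{M_1}^2=64\Big(\frac{2\|h\|^2}\sigma+\frac{4\langle\bar x,h\rangle^2}{\sigma^2}\Big)\le C.\tag{9}$$

*Step 2: concentration of $M_t$.* In Phase 2 define
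$$Y_t=\bar x+P_t(U+U'),\qquad H_t=\mathbf E_t\nabla^2f(Y_t,c_t),\qquad \bar M_t=M_1+\frac1{na}\sum_{s<t}H_s .$$
Applying (3) twice gives $\mathbf E_t[M_{t+1}-M_t]=H_t/(na)$.

As long as $M_t\succeq M_1/2$, the point $Y_t$ is at distance less than $1/2$ from $\bar x$ in the norm of $\nabla^2\mathcal R(\bar x)$. Apply Lemma 1(b) to displacements from $Y_t$ of length $1/2$ in that norm. This gives $H_t\preceq4Q^2M_1$, and so
$$M_1\preceq\bar M_t\preceq\Gamma M_1,\qquad \Gamma:=1+4Q^2/a\le5Q^2T.$$
We claim that, with probability at least $1-T^{-2}$,
$$\tfrac12\bar M_t\preceq M_t\preceq\tfrac32\bar M_t\qquad\text{for all }t\le n+1.\tag{10}$$

Fix $v\ne0$. Let $m_t=\|v\|^2_{M_t}$, $w_t=P_t^{-1}v/\sqrt{m_t}$ and $D_t=d\langle w_t,\zeta_t\rangle\langle w_t,\zeta_t'\rangle$. Then $|D_t|\le d$, $\mathbf E_tD_t^2=1$, and
$$v^\top(M_t-\bar M_t)v=\frac d{na}\sum_{s<t}m_sZ_s,\qquad Z_s=y_sD_s-\mathbf E_s[y_sD_s].$$
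The inequality $e^u\le1+u+u^2e^{|u|}$ and Assumption 2 give $\mathbf E_te^{\lambda Z_t}\le e^{C\lambda^2}$ for $|\lambda|\le1/d$. Use Ville's maximal inequality with $\lambda=\pm ca/d$. For any $\beta>0$,
$$\mathbf P\Big(\max_t\Big|\sum_{s<t}\frac{m_s}\beta\mathbf 1_{\{m_s\le\beta\}}Z_s\Big|>\frac{na}{32d}\Big)\le2e^{-cna^2/d^2}\le2e^{-c\Lambda^6d}.$$

Let $\mathcal N$ be a $1/(8\sqrt\Gamma)$-net of the unit ball of $\|\cdot\|_{M_1}$, with at most $(17\sqrt\Gamma)^d$ points. Take a union bound over nonzero $v\in\mathcal N$ and over $\beta=2^i\|v\|_{M_1}^2$ with $2\le2^i\le4\Gamma$. For large $C_0$ the total probability is at most $T^{-2}$.

Outside this event we prove (10) by induction. Suppose it holds for all $s<t$. For $v\in\mathcal N$, choose $\beta$ between $2\|v\|^2_{\bar M_t}$ and $4\|v\|_{\bar M_t}^2$. Then $m_s\le\beta$ for all $s<t$, so
$$|v^\top(M_t-\bar M_t)v|\le\beta/32\le\|v\|_{\bar M_t}^2/8.$$
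Every $\bar M_t$-unit vector is within $\bar M_t$-distance $1/8$ of $\mathcal N$. The operator norm $\varrho$ of $\bar M_t^{-1/2}(M_t-\bar M_t)\bar M_t^{-1/2}$ therefore satisfies $\varrho\le\frac18(\frac98)^2+\frac{17}{64}\varrho$. Hence $\varrho\le1/2$, which proves (10). In particular, the phase is not abandoned, and $\|M\|\le CQ^2T^3$.

*Step 3: the regret of Phase 2.* Let $h_t=\operatorname{tr}(P_t^2H_t)/d$. We have $H_t/(na)\preceq\bar M_t$, and $u\le2\log(1+u)$ on $[0,1]$. So (10) implies
$$\sum_th_t\le\frac2d\sum_t\operatorname{tr}(\bar M_t^{-1}H_t)\le\frac{4na}d\log\frac{\det\bar M_{n+1}}{\det M_1}\le4na\log\Gamma.\tag{11}$$
Convexity, the symmetry between $U$ and $U'$, and (3)–(4) give
$$\mathbf E_t\Delta_t(Y_t)-\Delta_t(\bar x)\le2\,\mathbf E_t\langle\nabla\Delta_t(Y_t),P_tU\rangle\le2h_t.\tag{12}$$

To pass from $Y_t$ to $z_t$, let $\phi(s)=\mathbf E_t\Delta_t(\bar x+sP_t(\zeta+\zeta'))-\Delta_t(\bar x)$, so that $\phi(0)=\phi'(0)=0$. Lemma 1(a) gives $\phi(1)\le2Q\int_\tau^{1-\tau}\phi''$. Since $d\ge16Q$, we have $s_0:=\mathbf E\|U\|=d/(d+1)\ge1-\tau/2$, and so $\phi(s_0)\ge\frac\tau2\int_\tau^{1-\tau}\phi''$. Jensen's inequality and (12) give $\phi(s_0)\le2h_t$. Therefore
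$$\mathbf E_t\Delta_t(z_t)\le\Delta_t(\bar x)+64Q^2h_t.$$
With (8) and (11), this bounds the expected regret of both phases by $C\Lambda na$. The failure events contribute at most $4nT^{-2}\le4na$.

*Step 4: proof of (6) and (7).* The triangle inequality and Lemma 1(b) give
$$\|x-\bar x\|^2_{\nabla^2f(Y_t,c_t)}\le64Q^2\big(\Delta_t(x)+\Delta_t(\bar x)+2\Delta_t(Y_t)\big).$$
Take $\mathbf E_t$, sum over $t$, and use (8)–(12). For $x$ as in (6), this yields $\|x-\bar x\|_M^2\le CQ^2(\ell+\log\Gamma)\le\Lambda$.

By (11), some $t$ has $h_t\le4a\log\Gamma$. For this $t$ and any $c\in B$, Jensen's inequality, (8) and (12) give
$$\mathbf E_t\Delta(\bar x+P_t\zeta/2,c)\le\mathbf E_t\Delta(Y_t,c)\le Ca(\ell+\log\Gamma).$$
By (10), $M^{-1}\preceq3P_t^2$. Lemma 1(c) with $P=P_t/2$ now gives (7). ∎

**Proof of Theorem 1.** There are at most $Ca^{-\kappa}$ coarse cells and $C\varepsilon^{-\kappa}$ fine cells. By Lemma 2, Phases 1 and 2 cost at most $C\Lambda^7d^3/a$ per coarse cell. The failure event of that lemma adds at most $2/T$ per cell.

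Condition on success in a coarse cell, and fix one of its fine cells. Sums below run over the Phase 3 visits to this fine cell. Let $x^\circ$ be $1-1/T$ times a minimizer of $f$ at the center of the fine cell. Then $\Delta_t(x^\circ)\le3\varepsilon$ on each visit, and (6) gives $\Psi(x^\circ)\le\Lambda^2A$.

Let $Y=x_t+P_tU$ and $\omega(r)=\mathbf E_t\Delta_t(x_t+rP_t\zeta)$. By (3), $\mathbf E_tg_t=\mathbf E_t\nabla\Delta_t(Y)$. Convexity at $Y$ and (4) give
$$\mathbf E_t\Delta_t(z_t)\le\Delta_t(x^\circ)+\mathbf E_t\langle g_t,x_t-x^\circ\rangle+2\omega'(1).$$
Since $P_t^2\preceq M^{-1}/(4\Lambda A)$, (3), (4) and (7) give $\omega'(1)\le\big(\varepsilon+\mathbf E_t\Delta_t(z_t)\big)/4$. Hence
$$\mathbf E_t\Delta_t(z_t)\le7\varepsilon+2\,\mathbf E_t\langle g_t,x_t-x^\circ\rangle.\tag{13}$$

In the local norm of $\Psi$ at $x_t$, the dual norm of $g_t$ is $2d|y_t|$, and the diameter of $\Theta'$ is at most $D=C\Lambda T^2$. By (5) and the optimality of $x_t$, a visit increases $\min_{\Theta'}\{\eta\langle G,\cdot\rangle+\Psi\}$ by at least $\eta\langle g_t,x_t\rangle-b_t$, where
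$$b_t=\max_{0\le r\le D}\big\{2\eta d|y_t|r-r+\log(1+r)\big\}.$$
Summing and using $\Psi\ge0$, we get
$$\eta\sum_t\langle g_t,x_t-x^\circ\rangle\le\Psi(x^\circ)+\sum_tb_t.$$

If $|y_t|\le\Lambda/4$, then $2\eta d|y_t|\le1/2$ and $b_t\le(2\eta dy_t)^2$. Otherwise $b_t\le2\eta d|y_t|D$. Assumption 2 thus gives
$$\mathbf E_tb_t/\eta\le C\eta d^2+CdDe^{-c\Lambda^2}\le C\varepsilon.$$
By (13), the fine cell has expected regret at most $2\Lambda^3Ad^2/\varepsilon$, plus $C\varepsilon$ per visit. Summing over cells proves (1).

For the second claim, the case $T\le d^2$ is trivial because $\rho_1=T$. Otherwise take $\varepsilon=\rho_1/T$ and $A=\min(d^{1/(\kappa+2)},1/\varepsilon)$. Then $Ad^2\varepsilon^{-\kappa-1}=T\varepsilon$. If $a<1$, also $d^3a^{-\kappa-1}=T\varepsilon$.

Finally, if $d<16Q$, regard $f$ as a function on the unit ball of dimension $\lceil16Q\rceil$ that ignores the added coordinates. The assumptions are preserved, and $\rho_1$ grows by a factor at most $(17Q)^{5/4}$. ∎

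## Appendix B. Proof of Theorem 2

We need an upper and a lower bound on mutual information $\mathsf I$, both in terms of the random design matrix. In the next two lemmas, $W$ is a $k\times m$ matrix with independent $N(0,1/m)$ entries.

**Lemma 3.** *Let $y_t=F_t(W,z_t)+\xi_t$ for finitely many $t$, with adaptively chosen $z_t$ and independent standard Gaussian $\xi_t$. Let $\mathcal D=(z_t,y_t)_t$. Suppose $F_t$ is bounded and Lipschitz in $W$, and that almost everywhere $\nabla_WF_t=b_tw_t^\top$, where $\|b_t\|\le1$ and $w_t\in\mathbb R^m$ is a bounded function of $z_t$ alone. Then for every $\lambda>0$,*
$$\mathsf I(W;\mathcal D)\le\frac k2(1+\lambda)\,\mathbf E\log\det\Big(\mathbf I+\frac1{\lambda km}\sum_tw_tw_t^\top\Big).$$

*Proof.* After $t$ rounds, the gradient of the log posterior density at $W$ is
$$S_t=-mW+\sum_{s\le t}\xi_s\nabla_WF_s.$$
Let $\Gamma_t=m\mathbf I+(\lambda k)^{-1}\sum_{s\le t}w_sw_s^\top$ and $J_t=\mathbf E\operatorname{tr}(S_t\Gamma_t^{-1}S_t^\top)$, so that $J_0=km$. The noise $\xi_t$ is independent of $(S_{t-1},\Gamma_t,\nabla_WF_t)$, and $\Gamma_t\succeq\Gamma_{t-1}$. Therefore
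$$J_t-J_{t-1}\le\mathbf E\,w_t^\top\Gamma_t^{-1}w_t\le\lambda k\,\mathbf E\log\frac{\det\Gamma_t}{\det\Gamma_{t-1}}.$$
At the final time, $J\le km+\lambda k\,\mathbf E\log\det(\Gamma/m)$.

Stam's (1959) inequality says that a density on $\mathbb R^N$ with Fisher information $\mathcal J$ has entropy at least $\frac N2\log(2\pi eN/\mathcal J)$. This is at least $\frac N2\log(2\pi e)-\frac12(\mathcal J-N)$. Apply it to the law of $W\Gamma^{1/2}$ given $\mathcal D$, noting that $\Gamma$ is a function of $\mathcal D$. Subtracting from the prior entropy gives
$$\mathsf I(W;\mathcal D)\le\frac k2\,\mathbf E\log\det(\Gamma/m)+\frac12(J-km).\qquad∎$$

**Lemma 4.** *Let $k=m$. Suppose a random variable $Z$ determines a family $(u_t,v_t)_{t\in\mathcal J}$ of bounded size, with $u_t,v_t$ in the unit ball of $\mathbb R^m$. Let $V_{\mathcal J}=\sum_{t\in\mathcal J}u_tu_t^\top$. For every $s>0$,*
$$\mathsf I(W;Z)\ge\frac m2\,\mathbf E\log\det(\mathbf I+sV_{\mathcal J})-\frac{ms}2\,\mathbf E\sum_{t\in\mathcal J}\|v_t-Wu_t\|^2 .$$

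*Proof.* Let $\varphi(W,Z)=-\frac{ms}2\sum_{\mathcal J}\|v_t-Wu_t\|^2$, and let $W'$ be an independent copy of $W$. The Donsker–Varadhan inequality gives
$$\mathsf I(W;Z)\ge\mathbf E\varphi(W,Z)-\mathbf E\log\mathbf E[e^{\varphi(W',Z)}\mid Z].$$
Gaussian integration, row by row, bounds the inner expectation by $\det(\mathbf I+sV_{\mathcal J})^{-m/2}$. ∎

**Proof of Theorem 2.** Let $m=\lfloor d/2\rfloor$, and let $C_1$ be a large constant. Steps 1 to 5 assume $m\ge C_1\ell$ and $T\ge C_1$. Step 6 treats the remaining cases. We may condition on the learner's internal randomness, and so assume that it is deterministic.

*Step 1: the losses.* Write an action as $(u,v)\in\mathbb R^m\times\mathbb R^m$, ignoring the last coordinate if $d$ is odd. For $W\in\mathbb R^{m\times m}$ and $\theta\in\mathbb R^m$, put
$$r=\tfrac14\|v-Wu\|,\qquad h=\tfrac12+\tfrac14\|u\|^2-\tfrac1{16}\langle\theta,u\rangle.$$
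Suppose $\|W\|_{\rm op}\le3$ and $\|\theta\|\le2$. Then both functions are convex and take values in $[0,1]$ on $\Theta$. Both are minimized at $(\theta/8,W\theta/8)\in\Theta$. Moreover $\min h\le\frac12$ and $h-\min h=\frac14\|u-\theta/8\|^2$.

With $a_0=\min(1,L/8)$ and a small constant $c_1\le a_0$, set
$$\varepsilon=\frac{c_1\rho_j}{T\ell},\qquad A=\min\Big(m^{\frac1{\kappa+j+1}},\frac{a_0}\varepsilon\Big),\qquad a=A\varepsilon.$$
Split $[0,1]^p$ into $K^p$ equal cubes, called *blocks*, where $K=\lfloor\frac14(L/2a)^{1/\gamma}\rfloor\ge1$. In each block take the concentric cube of half the side length. Split it into $N=\lfloor A^{1/\gamma}\rfloor^p$ equal cubes, called *tasks*. Each block has its own $W$, and each task has its own $\theta$.

For a context $c$ in a block $B$ and a task $B'$, let
$$\alpha(c)=\min\{a,\tfrac L2\operatorname{dist}(c,\partial B)^\gamma\},\qquad \beta(c)=\min\{\varepsilon,\tfrac L2\operatorname{dist}(c,\partial B')^\gamma\}.$$
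Put $\beta=0$ outside the tasks. If $p=0$, there is one block and one task, and $\alpha=a$, $\beta=\varepsilon$. Define
$$f=\tfrac12(\alpha r^2+\beta h)\quad\text{if }j=1,\qquad\qquad f=\max(\alpha r,\beta h)\quad\text{if }j=2.$$
The weights vanish wherever the corresponding parameter changes, so Assumption 1 holds. At task centers, $\alpha=a$ and $\beta=\varepsilon$.

The number of tasks is of order $\varepsilon^{-\kappa}$. It is at most $T$, because $\rho_j/T\ge T^{-1/(\kappa+2)}$ and $T\ge C_1$. Present each task center $n=\lfloor T/(K^pN)\rfloor$ times. This uses $T'\ge T/2$ rounds, and we ignore the later ones. For small $c_1$, the definitions of $\rho_j$ and $A$ give
$$n\le2^{-16}\frac{m^2A^j}{\varepsilon^2\ell^2},\qquad NA^{j+1}\le m.\tag{14}$$

*Step 2: the prior.* Draw all entries of all $W$ and $\theta$ independently from $N(0,1/m)$. Let $\mathcal G$ be the event that every $\|W\|_{\rm op}\le3$ and every $\|\theta\|\le2$. Gaussian concentration gives $\mathbf P(\mathcal G^c)\le2Te^{-m/2}$. To define observations for all parameter values, clip $r$ and $h$ to $[0,1]$ in the formula for $f$. This changes nothing on $\mathcal G$. Below, $r_t$ denotes the unclipped value at $z_t=(u_t,v_t)$.

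Let $\delta=10^{-4}$ and suppose that
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_{t\le T'}\Delta(z_t,c_t)\Big]\le\delta T'\varepsilon.\tag{15}$$
We will derive a contradiction. It follows that some admissible $f$ has $R_T\ge\delta T\varepsilon/2$, as required.

By (15), some block contributes at most $\delta Nn\varepsilon$, and some task in it contributes at most $\delta n\varepsilon$. Let $W$ and $\theta$ be their parameters. On $\mathcal G$,
$$\Delta\ge\tfrac\varepsilon8\|u-\theta/8\|^2,\qquad r^2\le\frac{2\Delta}a\ \ (j=1),\qquad r^2\le r\le\frac{\Delta+\varepsilon/2}a\ \ (j=2).$$
By Cauchy–Schwarz and $m\ge C_1\ell$, the event $\mathcal G^c$ contributes at most $\delta/m\le\delta/A$ to each of $\mathbf Er_t^2$ and $\mathbf E\|u_t-\theta/8\|^2$. Hence
$$\mathbf E\sum_{\rm block}r_t^2\le\frac{Nn}A,\qquad \mathbf E\sum_{\rm task}\|u_t-\theta/8\|^2\le9\delta n,\qquad \mathbf E\sum_{\rm task}r_t^2\le\frac nA.\tag{16}$$
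From now on, the mutual information between a parameter and the data $\mathcal D$ is taken conditionally on all other parameters.

*Step 3: the whole block reveals little about $W$.* Let $V=\sum_{\rm block}u_tu_t^\top$ and
$$\lambda=\frac1{8\ell},\qquad s_0=\frac{a^2}{\lambda m^2},\qquad D=\mathbf E\log\det(\mathbf I+s_0V).$$
Apply Lemma 3 with $w_t=au_t$ in the block and $w_t=0$ elsewhere. It gives $\mathsf I(W;\mathcal D)\le\frac m2(1+\lambda)D$.

The eigenvalues of $s_0V$ lie in $[0,8\ell T]$. On this interval,
$$\log(1+4x)\ge(1+2\lambda)\log(1+x).$$
Indeed, for $x\le1$ we have $1+4x\ge(1+x)^2$. For $x\ge1$ we have $\log\frac{1+4x}{1+x}\ge0.9$, while $2\lambda\log(1+x)\le3/4$.

So Lemma 4 with $s=4s_0$, together with (16), gives
$$\mathsf I(W;\mathcal D)\ge\frac m2(1+2\lambda)D-\frac{32ms_0Nn}A.$$
Comparing the two bounds yields $mD\le64ms_0Nn/(\lambda A)$. By (14),
$$\mathsf I(W;\mathcal D)\le mD\le2^{12}\ell^2\varepsilon^2\frac{ANn}m\le\frac{m^2}{16}.\tag{17}$$

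*Step 4: the task explores many directions.* Let $\hat\theta=\frac8n\sum_{\rm task}u_t$. By (16), $\mathbf E\|\hat\theta-\theta\|^2\le576\delta\le e^{-2}$. Gaussians maximize entropy for a given second moment, so $\mathsf I(\theta;\mathcal D)\ge m$.

If $j=1$, let $\mathcal S$ be the set of all rounds of the task. If $j=2$, let it be the set of rounds of the task with $r_t\le1/A$. Outside $\mathcal S$ the loss does not depend on $\theta$. Given $W$, membership of $t$ in $\mathcal S$ is determined by $z_t$. Lemma 3 with $k=\lambda=1$ and $w_t=\varepsilon u_t\mathbf 1_{\{t\in\mathcal S\}}$ therefore gives
$$\mathbf E\log\det(\mathbf I+s_1V_{\mathcal S})\ge m,\qquad s_1=\varepsilon^2/m.\tag{18}$$

*Step 5: such exploration reveals much about $W$.* If $j=1$, Lemma 4 with (14), (16) and (18) gives
$$\mathsf I(W;\mathcal D)\ge\frac{m^2}2-\frac{8\varepsilon^2n}A\ge\frac{m^2}4,$$
which contradicts (17).

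If $j=2$, the set $\mathcal S$ depends on $W$, so we pass to a subset with a short description. Put $s_2=2s_1n/m$. Let $\mathcal J$ maximize $\det(\mathbf I+s_2V_{\mathcal J})$ over subsets of $\mathcal S$ of size at most $m$. Write $\mathrm{Gr}(\mathcal K)$ for the Gram determinant of $(u_t)_{t\in\mathcal K}$, and note that $s_2^{|\mathcal K|}\mathrm{Gr}(\mathcal K)\le\det(\mathbf I+s_2V_{\mathcal K})$. The Cauchy–Binet formula gives
$$\det(\mathbf I+s_1V_{\mathcal S})=\sum_{\mathcal K\subset\mathcal S,\ |\mathcal K|\le m}s_1^{|\mathcal K|}\mathrm{Gr}(\mathcal K)\le\Big(1+\frac{s_1}{s_2}\Big)^n\det(\mathbf I+s_2V_{\mathcal J})\le e^{m/2}\det(\mathbf I+s_2V_{\mathcal J}).$$
By (18), $\mathbf E\log\det(\mathbf I+s_2V_{\mathcal J})\ge m/2$. Also $\sum_{\mathcal J}r_t^2\le m/A^2$, and $\mathcal J$ takes at most $(n+1)^m$ values. Lemma 4 with $Z=(\mathcal D,\mathcal J)$ and (14) now give
$$\mathsf I(W;\mathcal D)\ge\frac{m^2}4-\frac{16\varepsilon^2n}{A^2}-m\log(n+1)\ge\frac{m^2}8,$$
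which again contradicts (17).

*Step 6: small $d$ or small $T$.* If $m<C_1\ell$ or $T<C_1$, then $\rho_j\le C\ell^{3/2}T^{(\kappa+1)/(\kappa+2)}$. The classical two-point argument of Rigollet and Zeevi (2010) then suffices.

Take $\varepsilon=cT^{-1/(\kappa+2)}$, and split $[0,1]^p$ into $\lfloor\frac12(L/2\varepsilon)^{1/\gamma}\rfloor^p$ equal cubes. Define $\beta$ as above with these cubes as tasks. Let $f(x,c)=\frac12(1\pm\beta(c)x_1)$, with an independent uniform sign in each cube, and visit the centers cyclically.

For small $c$, each center is visited at most $\varepsilon^{-2}$ times. Flipping one sign then changes the law of the data by at most $1/2$ in Kullback–Leibler divergence, and so by at most $1/2$ in total variation. Each round therefore has expected regret at least $\varepsilon/4$, and $R_T\ge cT^{(\kappa+1)/(\kappa+2)}$. ∎
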